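# Totally Unimodular Packing with Arbitrary Demands: A Logarithmic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A column-restricted packing integer program (CPIP) is obtained from a 0-1 packing program by giving each of its $n$ columns a demand. If the 0-1 matrix is totally unimodular and no demand exceeds the smallest capacity, the natural LP yields a constant-factor approximation. Without this *no-bottleneck* assumption its integrality gap can be $\Omega(n)$, and polylogarithmic approximations were known only for special matrices, such as those of unsplittable flow on paths and trees. We give a randomized $O(\log n)$ approximation for every totally unimodular 0-1 matrix, with arbitrary demands, capacities and non-negative weights. It rounds a new LP relaxation of polynomial size. The main step is a structure theorem: the columns of such a matrix can be split into $O(\log n)$ classes so that, within a class, any family of rows with a common column is covered by eight of its members. In contrast, there are matrices with unit-demand integrality gap at most 2 for which the problem with binary-encoded demands is NP-hard to approximate within $n^{1-\varepsilon}$.

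## 1 Introduction

A *column-restricted packing integer program* (CPIP) is specified by an $m\times n$ matrix $A$ with entries in $\{0,1\}$, a demand $d_v>0$ and a weight $w_v\ge0$ for each column $v$, and a capacity $b_R\ge 0$ for each row $R$. We write $V$ for the set of columns, and identify a row with the set of columns in which it has a 1. A set $F\subseteq V$ is *feasible* if $\sum_{v\in F\cap R}d_v\le b_R$ for every row $R$, and we seek a feasible set of maximum weight. Examples include the knapsack problem and the unsplittable flow problem (UFP) on paths and trees, where the rows are edges and the columns are requests.

The *unit-demand gap* of $A$ is the worst integrality gap of $\max\{wx: Ax\le b,\ x\in[0,1]^n\}$ over all $w\ge0$ and all integral $b\ge 0$. It equals 1 exactly when $A$ is totally unimodular (TU) [18]. A basic question about CPIPs is whether a matrix that is easy for unit demands remains easy for general demands. Under the *no-bottleneck assumption* (NBA), $\max_v d_v\le\min_R b_R$, it does: Kolliopoulos and Stein [19] and Chekuri, Mydlarz and Shepherd [10] showed that demands increase the integrality gap by only a constant factor.

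Without NBA, the natural LP has gap $\Omega(n)$ already for UFP on a path, whose matrix is TU [6]. Chekuri, Ene and Korula [9], whose paper is our starting point, raised the question of what can still be said in this setting. They recovered a constant factor when every demand is bounded away from the capacities of its rows by a fixed ratio, and they handled unrestricted demands for column-sparse matrices and for trees. For a general TU matrix one can treat each scale of demands separately, but there may be $n$ scales. To our knowledge no ratio polylogarithmic in $n$ was known. We prove the following theorem.

**Theorem 1.1.** *There is a randomized polynomial-time $O(\log n)$ approximation for CPIPs whose 0-1 matrix is totally unimodular, with arbitrary demands, capacities and non-negative weights. The guarantee holds with respect to an LP relaxation of polynomial size.*

All our algorithms return a feasible set with probability 1, and the ratios refer to its expected weight. Under NBA, any constant unit-demand gap is enough for a constant-factor approximation. Without NBA, even a gap of 2 gives essentially nothing.

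**Theorem 1.2.** *There is a family of totally balanced 0-1 matrices with unit-demand gap at most 2 such that, for every fixed $\varepsilon>0$, it is NP-hard to approximate CPIPs over this family within $n^{1-\varepsilon}$. This holds for unit weights, with demands encoded in binary.*

**A Structure Theorem for TU Matrices:** The algorithms of Bansal *et al.* [3] for paths and of [9] for trees reduce to instances in which all requests pass through one vertex. A general TU matrix has no underlying tree, so we use an intrinsic substitute for this condition. A *star of size $k$* consists of distinct columns $u,v_1,\dots,v_k$ and rows $R_1,\dots,R_k$ such that every $R_i$ contains $u$, and $R_i$ contains $v_j$ if and only if $i=j$. We call $u$ the *center* and the $v_j$ the *leaves*. The *breadth* of a set $X\subseteq V$ is the least $k\ge1$ such that no star of size $k+1$ has all its columns in $X$. Logarithms are to base 2.

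**Theorem 1.3.** *The columns of a totally unimodular 0-1 matrix can be partitioned, in polynomial time, into at most $1+26\log n$ sets of breadth at most 8.*

For any constant bound on the breadth, $\Omega(\log n)$ sets are sometimes necessary (Proposition 2.3). The partition does not depend on the demands, capacities or weights. Our second ingredient shows that bounded breadth can take the place of NBA. It applies to any 0-1 matrix.

**Theorem 1.4.** *Suppose that every row of $A$, viewed as a set of columns, has breadth at most $\kappa$, and that we are given a partition of $V$ into $q$ sets of breadth at most $k$. Then every CPIP over $A$ has a randomized polynomial-time $O(q\kappa^2k^2)$ approximation. The guarantee holds with respect to a polynomial-size LP relaxation that does not depend on the partition.*

We have not tried to optimize the constants. The two theorems also have consequences for matrices that need not be TU.

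**Corollary 1.5.** *The following randomized approximations hold for arbitrary demands, capacities and non-negative weights.*

1. *If $V$ has breadth at most $k$, there is an $O(k^4)$ approximation. In particular there is an $O(1)$ approximation if the ones in every row are consecutive.*
2. *If the rows are given partitioned into a fixed number $r$ of TU matrices, there is an $O(\log^r n)$ approximation.*
3. *UFP with $n$ requests on an $N$-vertex tree has an $O(\log\min\{n,N\})$ approximation with respect to a polynomial-size LP. The ratio is $O(1)$ if all requests pass through a common vertex.*

**Other Related Work and Discussion:** UFP on a path has a constant-factor approximation [4], an LP with constant gap [2], and a PTAS [16]. For weighted UFP on trees, the ratio in [9] is a product of two logarithms. Friggstad and Gao [15] matched it with an LP, and Adamaszek *et al.* [1] gave a bound in terms of pathwidth that extends to submodular objectives. Corollary 1.5(3) removes one logarithm from the bounds of [9, 15]. The relaxations in those two papers add rank constraints, and [15] shows that even the set of all rank constraints leaves an unbounded gap when the requests share an endpoint. Our relaxation uses auxiliary variables instead. Its exclusion constraints are related to the blocking constraints of [9], and our rounding combines sampling with alteration [6] and the grouping and scaling of [19]. Covering analogues of CPIPs are studied in [7, 8].

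Theorem 1.3 relies on Seymour's decomposition of regular matroids [20], in the tree form due to Dinitz and Kortsarz [11]. Elbassioni and Makino [12] applied Seymour's theorem to TU 0-1 matrices for the different purpose of vertex enumeration. Regularity alone would not suffice for us: packing over 0-1 matrices that can merely be *signed* to be TU includes maximum independent set, even with unit demands (see Fiorini *et al.* [13]). Our stars are close relatives of induced stars in graphs and of the star number in learning theory [17]. The nearest analogue of Theorem 1.3 that we know is the partition of a chordal graph into $O(\log n)$ disjoint unions of cliques [5].

## 2 Stars and Breadth

We delete every column that is infeasible on its own, so $d_v\le b_R$ whenever $v\in R$. Rows may be repeated. For a vector $x$ and a set $S$ we write $x(S)=\sum_{v\in S}x_v$. A set is *covered* by some rows if it is contained in their union.

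**Proposition 2.1.** *Let $X$ have breadth at most $k$, let $u\in X$, and let $\mathcal F$ be a family of rows containing $u$. Then $X\cap\bigcup\mathcal F$ is covered by at most $k$ rows of $\mathcal F$.*

**Proof:** Take a minimal subfamily that covers this set. If it has at least two rows, each of them contains a column of $X$ that lies in none of the others, and this column is not $u$. These columns are the leaves of a star with center $u$. □

**Proposition 2.2.** *In a TU 0-1 matrix, no row contains more than two leaves of a star. Hence a set covered by $c\ge 1$ rows has breadth at most $2c$, and every row has breadth at most 2.*

**Proof:** Suppose a row $Q$ contains the leaves $v_1,v_2,v_3$ of a star with center $u$. If $u\notin Q$, the rows $R_1,R_2,Q$ and the columns $u,v_1,v_2$ form the incidence matrix of a triangle, whose determinant is $\pm2$. If $u\in Q$, take the rows $R_1,R_2,R_3,Q$ and the columns $u,v_1,v_2,v_3$. Subtracting the first three rows from the last gives $(-2,0,0,0)$, so the determinant is again $\pm2$. □

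**Proposition 2.3.** *For every $n=2^{h+1}-1$ there is a TU 0-1 matrix with $n$ columns for which every partition into sets of breadth at most $k$ has at least $(h+1)/(k+1)$ parts.*

**Proof:** Let the columns be the nodes of a complete binary tree of height $h$, and let the rows be its root-to-leaf paths, ordered from left to right. The ones in each column are consecutive, so the matrix is TU. Give a node at depth $j$ mass $2^{-j}$, for a total mass of $h+1$.

Let $X$ have breadth at most $k$. The members of $X$ with no proper ancestor in $X$ have total mass at most 1. If $u$ is one of them, then by Proposition 2.1 its proper descendants in $X$ lie on at most $k$ root-to-leaf paths. Their mass is therefore at most $k$ times that of $u$. Thus $X$ has mass at most $k+1$. □

## 3 A New LP Relaxation

In this section $A$ is any 0-1 matrix in which every row has breadth at most $\kappa$. A column $v$ is *big* in a row $R\ni v$ if $d_v>b_R/2$. We then call $(v,R)$ a *tight pair*, and define its *slack* as $s(v,R)=b_R-d_v$. Note that $0\le s(v,R)<d_v$.

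If $v$ is selected, the other columns of $R$ must fit into the slack, which may be tiny compared with $b_R$. Our relaxation lets $v$ deal with a smaller column $u\in R$ in two ways. It may *exclude* $u$, which is recorded by a variable $z_{vu}$. Or it may *buy* a row $Q\ni u$, which is recorded by a variable $y_{vRQ}$. The rows bought for $(v,R)$ must have total capacity $O(\kappa\, s(v,R))$, so their own capacity constraints limit the load of the columns that $v$ does not exclude. Finally, a column can be excluded only a few times from within any one row.

**Exclusion-LP** $\quad\max\sum_v w_vx_v$

$$
\begin{array}{rcll}
\sum_{u\in R}d_ux_u&\le&b_R&(\forall R)\quad\text{[capacity]}\\[3pt]
\sum_{Q}b_Q\,y_{vRQ}&\le&2\kappa\, s(v,R)\,x_v&(\forall\text{ tight }(v,R))\quad\text{[budget]}\\[3pt]
z_{vu}+\sum_{Q\ni u}y_{vRQ}&\ge&x_v&(\forall\text{ tight }(v,R),\ u\in R\setminus\{v\},\ d_u\le s(v,R)/2)\quad\text{[covering]}\\[3pt]
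z_{vu}&\ge&x_v&(\forall\text{ tight }(v,R),\ u\in R\setminus\{v\},\ s(v,R)/2<d_u\le d_v)\quad\text{[conflict]}\\[3pt]
\sum_{v\in Q\setminus\{u\}}z_{vu}&\le&3\kappa&(\forall Q,\ u\in Q)\quad\text{[exclusion]}
\end{array}
$$

Here $R$ and $Q$ range over rows, $x\in[0,1]^V$, and $y,z\ge0$. The next two theorems say that this LP is a relaxation, and that it can be rounded on any set of small breadth.

**Theorem 3.1.** *For every feasible set $F$, **Exclusion-LP** has a solution in which $x$ is the indicator vector of $F$.*

**Theorem 3.2.** *Given a solution $(x,y,z)$ of **Exclusion-LP** and a set $X$ of breadth at most $k$, one can sample in polynomial time a feasible set that contains each $u\in X$ with probability at least $x_u/(2^{19}\kappa^2k^2)$.*

Theorem 1.4 follows: solve the LP, and apply Theorem 3.2 to the part $X$ that maximizes $\sum_{u\in X}w_ux_u$.

### 3.1 Proof of Theorem 3.1

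For a column $t$, let $\mathrm{Big}(t)$ be the union of the rows in which $t$ is big. All $y$ and $z$ variables not mentioned below are 0.

Consider a tight pair $(v,R)$ with $v\in F$. For each $t\in (F\cap R)\setminus\{v\}$, apply Proposition 2.1 to the set $R$ and the column $t$. This gives at most $\kappa$ rows in which $t$ is big and which cover $R\cap\mathrm{Big}(t)$. Set $y_{vRQ}=1$ for every row $Q$ so obtained. A row obtained for $t$ has capacity less than $2d_t$, and the demands of these columns $t$ sum to at most $s(v,R)$ because $F$ is feasible. Hence the budget constraint holds.

Set $z_{vu}=1$ if $v\in F$ and there is a tight pair $(v,R)$ with $u\in R\setminus\{v\}$ and $d_u\le d_v$ for which one of the following holds:

(a) $d_u>s(v,R)/2$;

(b) $u\notin\mathrm{Big}(t)$ for all $t\in(F\cap R)\setminus\{v\}$.

The capacity, covering and conflict constraints are now satisfied.

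To check an exclusion constraint, fix a row $Q$ and a column $u\in Q$. Let $K_a$ and $K_b$ be the sets of $v\in Q\setminus\{u\}$ for which $z_{vu}$ was set to 1 because of (a) and (b), respectively.

For each $v\in K_a$ choose a row $R_v$ witnessing (a). All these rows contain $u$, so by Proposition 2.1 applied to the set $Q$, at most $\kappa$ of them cover $K_a$. Every member of $K_a$ lies in $F$ and has demand at least $d_u>s(v,R_v)/2$. By feasibility of $F$, the row $R_v$ contains at most one member of $K_a$ besides $v$. Thus $|K_a|\le2\kappa$.

Likewise, for each $v\in K_b$ choose a row $R_v$ witnessing (b). At most $\kappa$ of these rows cover $K_b$. If $R_v$ contained another member $t$ of $K_b$, we would have $u\in R_t\subseteq\mathrm{Big}(t)$, contradicting (b) for $v$. Thus $|K_b|\le\kappa$, and the exclusion constraint holds. □

### 3.2 Bounding the Integrality Gap

We round in two stages. The first produces a set that is feasible up to a factor $O(\kappa)$, measured against the slack in rows where the set has a big column. The second removes this factor. Both stages use the following lemma. For $i\in\mathbb Z$, let $\mathcal D_i=\{u:2^{i-1}<d_u\le2^i\}$ be the $i$th *demand class*.

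**Lemma 3.3.** *Let $\xi\in[0,1]^V$ be supported on a set $X$ of breadth at most $k$, and let $0<\alpha\le1/(16k)$. Form a set $I$ by including each $u$ independently with probability $\alpha\xi_u$. Call $u\in I\cap\mathcal D_i$ **crowded** if some row $R\ni u$ has $|I\cap\mathcal D_i\cap R|>\lceil\xi(\mathcal D_i\cap R)\rceil$. Then $\Pr[u\text{ is crowded}\mid u\in I]\le1/4$ whenever $\xi_u>0$.*

**Proof:** Let $u\in\mathcal D_i$. For $j\ge1$, let $U_j$ be the union of the sets $X\cap\mathcal D_i\cap R$ over the rows $R\ni u$ with $\lceil\xi(\mathcal D_i\cap R)\rceil=j$. Proposition 2.1 gives $\xi(U_j)\le kj$. If $u$ is crowded, then for some $j\ge 1$ the set $I$ contains at least $j$ columns of $U_j\setminus\{u\}$. For a given $j$ this event is independent of $u\in I$, and has probability at most
$$(\alpha kj)^j/j!\le(\mathrm e\,\alpha k)^j\le5^{-j}.$$
These bounds sum to $1/4$. □

Note that $\mathcal D_i\cap R$ contains at most $\lceil\xi(\mathcal D_i\cap R)\rceil$ uncrowded columns of $I$.

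**The First Stage:** For distinct $u,v\in X$, say that $v$ *excludes* $u$ if they share a row and $z_{vu}\ge x_v/2$. Sample $I$ as in Lemma 3.3, with $\xi$ the restriction of $x$ to $X$ and $\alpha=1/(24\kappa k)$. Let $S$ consist of the columns of $I$ that are neither crowded nor excluded by a column of $I$.

**Lemma 3.4.** *Every $u\in X$ belongs to $S$ with probability at least $x_u/(48\kappa k)$.*

**Proof:** By Proposition 2.1, the columns of $X$ that share a row with $u$ are covered by at most $k$ rows containing $u$. The exclusion constraints of these rows give
$$\sum_{v\text{ excludes }u}x_v\le 2\cdot k\cdot3\kappa.$$
Given $u\in I$, the column $u$ is therefore excluded by a column of $I$ with probability at most $6\kappa k\alpha=1/4$. It is crowded with probability at most $1/4$. □

For each row $R$ we define a set $R^\circ$ and a *residual capacity* $c_R$. If no column of $S$ is big in $R$, put $R^\circ=S\cap R$ and $c_R=b_R$. Otherwise let $v$ be a column of largest demand in $S\cap R$, and put $R^\circ=(S\cap R)\setminus\{v\}$ and $c_R=s(v,R)$. A set $F\subseteq S$ is feasible if $d(F\cap R^\circ)\le c_R$ for all $R$.

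**Lemma 3.5.** *For every row $R$, each column of $R^\circ$ has demand at most $c_R/2$, and $d(R^\circ)\le24\kappa c_R$. Moreover, if $\mathcal D_i$ meets $R^\circ$, then $S\cap\mathcal D_i\cap R=\mathcal D_i\cap R^\circ$.*

**Proof:** Every class $\mathcal D_i$ that meets a row $Q$ has $2^i<2b_Q$. Since $S$ has no crowded column,
$$d(S\cap Q)\le\sum_{i:\,\mathcal D_i\cap Q\ne\emptyset}2^i\big(x(\mathcal D_i\cap Q)+1\big)\le2b_Q+4b_Q=6b_Q.$$
This proves the lemma when no column of $S$ is big in $R$.

Otherwise, let $v$ be the column removed from $S\cap R$. Then $(v,R)$ is tight and $x_v>0$. Each $u\in R^\circ$ has $d_u\le d_v$ and is not excluded by $v$, so $z_{vu}<x_v/2$. The conflict constraints force $d_u\le c_R/2$, and the covering constraints then give $\sum_{Q\ni u}y_{vRQ}\ge x_v/2$. Using the budget constraint,
$$d(R^\circ)\le\frac2{x_v}\sum_Qy_{vRQ}\,d(S\cap Q)\le\frac{12}{x_v}\sum_Qb_Q\,y_{vRQ}\le24\kappa c_R.$$
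Finally $d_u\le c_R/2<d_v/2$, so $v$ is not in the demand class of any $u\in R^\circ$. □

**The Second Stage:** Sample again as in Lemma 3.3, now with $\xi=1/(144\kappa)$ on $S$, $\xi=0$ elsewhere, and $\alpha=1/(16k)$. Independently choose $g\in\{0,1,2\}$ uniformly. Output the set $F$ of uncrowded sampled columns that lie in a class $\mathcal D_i$ with $i\equiv g\pmod 3$.

**Proof of Theorem 3.2:** By Lemmas 3.3 and 3.4,
$$\Pr[u\in F]\ge\frac{x_u}{48\kappa k}\cdot\frac1{144\kappa\cdot16k}\cdot\frac34\cdot\frac13\ge\frac{x_u}{2^{19}\kappa^2k^2}.$$

To prove feasibility, fix a row $R$. Consider the indices $i\equiv g\pmod3$ for which $\mathcal D_i$ meets $R^\circ$, and let $m_i$ be the largest demand in $\mathcal D_i\cap R^\circ$. By the last assertion of Lemma 3.5,
$$d(F\cap\mathcal D_i\cap R^\circ)\le m_i\Big(\frac{|\mathcal D_i\cap R^\circ|}{144\kappa}+1\Big)\le\frac{d(\mathcal D_i\cap R^\circ)}{72\kappa}+m_i.$$
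The largest $m_i$ is at most $c_R/2$, and any two of them differ by a factor of at least 4. Hence $\sum_im_i\le2c_R/3$, and
$$d(F\cap R^\circ)\le \frac{24\kappa c_R}{72\kappa}+\frac{2c_R}3=c_R.\qquad\square$$

## 4 Partitioning a Totally Unimodular Matrix

We now prove Theorem 1.3. We add the singleton row $\{u\}$ for every column $u$. This preserves total unimodularity and destroys no star.

A *tree model* of a set $X\subseteq V$ is a tree $T$, together with a nonempty subtree $T_u$ for each $u\in X$, such that:

(M1) for every row $R$, the subtrees $T_u$ with $u\in R\cap X$ have a common vertex;

(M2) for every vertex $p$ of $T$, the set $\{u\in X:p\in T_u\}$ has breadth at most 8.

A set with a tree model can be partitioned by a weighted version of the centroid recursion used in [9]. The following lemma holds for any 0-1 matrix.

**Lemma 4.1.** *Suppose we are given a tree model of $X$ and non-negative vertex masses $\mu$ of total at most 1. In polynomial time one can give each $u\in X$ an integer level $\ell(u)\ge1$ so that the columns of each level have breadth at most 8, and $\ell(u)\le1+\log(1/\mu(p))$ for every $p\in T_u$ with $\mu(p)>0$.*

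**Proof:** Every tree has a *centroid*, a vertex whose removal leaves components of at most half the mass. Proceed in rounds, removing a centroid from every remaining component in each round. A vertex still present at the start of round $j$ has mass at most $2^{1-j}$. Let $\ell(u)$ be the first round that removes a vertex of $T_u$. The bound on $\ell(u)$ follows.

At the start of round $\ell(u)$, the subtree $T_u$ lies in one component and contains its chosen centroid. If two columns of the same level share a row, their subtrees intersect by (M1), so they contain the same centroid. Hence the subtrees of all columns of a star within one level have a common vertex, and (M2) applies. □

The whole matrix need not have a tree model. The key fact is that it has a balanced separator made of six sets that do.

**Lemma 4.2.** *Let $A$ be a TU 0-1 matrix with $n\ge2$ columns that contains all singleton rows. In polynomial time one can partition $V$ into possibly empty sets $X^1,\dots,X^6,V_1,\dots,V_h$ and construct a tree model of each $X^j$, such that:*

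*(a) $|V_\beta|\le n/2$ for all $\beta$, and no row meets two of the sets $V_\beta$;*

*(b) for all $j$ and $\beta$, the columns of $X^j$ that share a row with a column of $V_\beta$ are covered by at most four rows.*

We prove this in Sections 4.1 and 4.2. Using fresh classes at each depth of the resulting recursion would give $O(\log^2n)$ classes. Property (b) lets us reuse classes, so that the count telescopes.

**Proof of Theorem 1.3:** We show by induction that $V$ can be colored with positive integers at most $1+26\log n$ so that every color class has breadth at most 8. This is clear for $n=1$. For $n\ge2$, apply Lemma 4.2 and discard the empty sets $V_\beta$.

Place masses on the tree model of $X^j$ as follows. For each $u\in X^j$, put mass $1/(5n)$ on a vertex of $T_u$. For each $\beta$ and each of the at most four rows in (b), put mass $|V_\beta|/(5n)$ on a vertex given by (M1) for that row. The total mass is at most 1. Apply Lemma 4.1, and give $u\in X^j$ the color $6(\ell(u)-1)+j\le 6\ell(u)$.

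For $t\ge2$ we have $6(1+\log(5t))\le26\log t$. So all these colors are at most $26\log n$. Moreover, a column of $X^j$ that shares a row with a column of $V_\beta$ has color at most
$$o_\beta=\lfloor26\log(n/|V_\beta|)\rfloor.$$
Color each $V_\beta$ inductively, using the submatrix on its columns, and add $o_\beta$ to its colors. The resulting colors are at most $o_\beta+1+26\log|V_\beta|\le1+26\log n$.

A color class consists of at most one level of one $X^j$, and at most one inductive class from each $V_\beta$. By (a) and the choice of $o_\beta$, no row meets two of these pieces. Every star in the color class thus lies in a single piece, and has size at most 8. The recursion has depth $O(\log n)$ and its subproblems at each depth are disjoint, so it takes polynomial time. □

**Proof of Theorem 1.1:** By Proposition 2.2 and Theorem 1.3, we may apply Theorem 1.4 with $\kappa=2$, $k=8$ and $q\le1+26\log n$. □

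### 4.1 The Center of a Seymour Decomposition

A *cycle* of a binary matroid is a possibly empty disjoint union of circuits. Cycles are closed under symmetric difference, written $\triangle$. The *sum* of binary matroids $M'$ and $M''$ has ground set $E(M')\triangle E(M'')$. Its cycles are the subsets of this ground set of the form $D'\triangle D''$, where $D'$ and $D''$ are cycles of $M'$ and $M''$. Call the sum *admissible* if the two ground sets share at most one element, or share three elements that form a circuit of both matroids.

**Theorem 4.3** ([20, 11]; see [14, Theorem 2])**.** *Given a binary representation of a regular matroid $M$, one can construct in polynomial time a tree whose nodes are binary matroids, with the following properties.*

- *Each node is graphic, cographic, or obtained from the rank-5 matroid $R_{10}$ by deleting elements and adding parallel elements.*
- *Non-adjacent nodes have disjoint ground sets.*
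- *If the tree edges are contracted in any order, each time replacing the two ends by their sum, then all the sums are admissible and the result is $M$.*

Let $M$ be the matroid represented over $GF(2)$ by $[\,I\mid A^{\mathsf T}]$. It is regular because $A$ is TU. Its ground set consists of $V$, which is a basis, and one element $e_R$ for each row $R$. The set $R\cup\{e_R\}$ is a cycle.

Apply Theorem 4.3, and choose a node $M_0$ whose removal leaves components that each contain at most $n/2$ elements of $V$. Let $M_1,\dots,M_h$ be the sums of these components, and put $Z_\beta=E(M_0)\cap E(M_\beta)$ for $\beta\ge 1$. The sets $Z_\beta$ are disjoint and have size 0, 1 or 3. The cycles of $M$ are exactly the sets
$$D_0\triangle D_1\triangle\cdots\triangle D_h,\quad\text{where } D_\beta\text{ is a cycle of }M_\beta\text{ and }D_0\cap Z_\beta=D_\beta\cap Z_\beta\text{ for }\beta\ge1.\tag{1}$$

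If $Z_\beta=\{a\}$ and $a$ is a loop of $M_\beta$, we contract $a$ in $M_0$, delete it from $M_\beta$, and set $Z_\beta=\emptyset$. This preserves (1). Afterwards we have the following properties.

- $M_0$ is graphic, cographic, or of rank at most 5.
- No element of $Z_\beta$ is a loop of $M_\beta$.
- If $|Z_\beta|=3$, then $Z_\beta$ is a cycle of both $M_0$ and $M_\beta$.

For $0\le\beta\le h$ let $C_\beta=V\cap E(M_\beta)$. The *home* of a row $R$ is the index $\beta$ with $e_R\in E(M_\beta)$. By (1), a cycle of $M_\beta$ contained in $C_\beta$ is a cycle of $M$ contained in $V$, so it is empty.

Call $a\in Z_\beta$ *spanned* if there is a set $\varphi(a)\subseteq C_\beta$ such that $\varphi(a)\cup\{a\}$ is a cycle of $M_\beta$. This set is unique by the preceding remark, and nonempty because $a$ is not a loop. If two elements of $Z_\beta=\{a_1,a_2,a_3\}$ are spanned, then so is the third, and
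$$\varphi(a_1)\triangle\varphi(a_2)\triangle\varphi(a_3)=\emptyset.\tag{2}$$
Thus $Z_\beta$ has 0, 1 or 3 spanned elements. We call this number the *type* of $\beta$. We also put $\varphi(u)=\{u\}$ for $u\in C_0$. For a set $P$ on whose elements $\varphi$ is defined, $\varphi(P)$ denotes the symmetric difference of the sets $\varphi(e)$, $e\in P$.

**Lemma 4.4.** *For every row $R$ there is a cycle $D_R$ of $M_0$ that has at most one element in each $Z_\beta$ and whose remaining elements form the set $(R\cup\{e_R\})\cap E(M_0)$. It can be chosen so that, for every $\beta\ge1$ other than the home of $R$, any element of $D_R\cap Z_\beta$ is spanned and $R\cap C_\beta=\varphi(D_R\cap Z_\beta)$.*

**Proof:** Write $R\cup\{e_R\}$ in the form (1). Whenever $|D_0\cap Z_\beta|\ge2$, replace $D_0$ and $D_\beta$ by their symmetric differences with $Z_\beta$. Let $D_R$ be the final $D_0$. If $\beta\ge 1$ is not the home of $R$, then $D_\beta=(R\cap C_\beta)\cup(D_R\cap Z_\beta)$, which gives the last assertion. □

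**The Separator:** For $\beta\ge1$, let $X_\beta$ be the set of columns of $C_\beta$ that lie in some row whose home is not $\beta$. Put
$$V_\beta=C_\beta\setminus X_\beta,\qquad X=C_0\cup X_1\cup\dots\cup X_h.$$
Every row meeting $V_\beta$ has home $\beta$, so Lemma 4.2(a) holds.

By Lemma 4.4, each column of $X_\beta$ lies in $\varphi(a)$ for some spanned $a\in Z_\beta$. In particular $X_\beta=\emptyset$ if $\beta$ has type 0. If $\beta$ has type 3, then by (2) each column of $X_\beta$ lies in exactly two of $\varphi(a_1),\varphi(a_2),\varphi(a_3)$.

We split $X$ into three sets $Y^1,Y^2,Y^3$. For each $\beta$ of type 3, put $X_\beta\setminus\varphi(a_i)$ into $Y^i$. Put all remaining columns of $X$ into $Y^1$.

From now on fix $i$ and write $Y=Y^i$. Let $B\subseteq E(M_0)$ consist of

- the columns in $C_0$;
- the spanned element of $Z_\beta$, for each $\beta$ of type 1;
- the elements $a_i$ and $a_{i+1}$ of $Z_\beta$, for each $\beta$ of type 3 (indices are modulo 3).

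The *group* of $e\in B$ is $Y_e=\varphi(e)\cap Y$.

**Lemma 4.5.** *The set $B$ is independent in $M_0$. The nonempty groups partition $Y$, each of them is contained in a row, and each $C_\beta$ with $\beta\ge1$ contains at most one of them.*

**Proof:** Let $P\subseteq B$ be a cycle of $M_0$. Combining it as in (1) with the cycles $\varphi(a)\cup\{a\}$ for $a\in P\setminus C_0$ shows that $\varphi(P)$ is a cycle of $M$. It lies in $V$, so it is empty. Hence $P\cap C_0=\emptyset$, and $\varphi(P\cap Z_\beta)=\emptyset$ for every $\beta$. But each $\varphi(a)$ is nonempty, and for type 3 so is $\varphi(a_i)\triangle\varphi(a_{i+1})=\varphi(a_{i+2})$. Therefore $P=\emptyset$.

The nonempty groups in $C_0$ are singletons, and these are rows. For $\beta$ of type 1, the only group is $Y\cap C_\beta$. For type 3, the group of $a_i$ is empty and the group of $a_{i+1}$ is $Y\cap C_\beta$.

Finally, let $u\in Y\cap C_\beta$ with $\beta\ge 1$, and take a row $R\ni u$ whose home is not $\beta$. By Lemma 4.4, $R\cap C_\beta=\varphi(a)$ for a spanned element $a$, and for type 3 we have $a\ne a_i$. In both cases $\varphi(a)\supseteq Y\cap C_\beta$. □

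For $f\in E(M_0)\setminus B$, the set $B\cup\{f\}$ contains at most one nonempty cycle. If it exists, it is a circuit containing $f$, and we denote it by $P(f)\cup\{f\}$ with $P(f)\subseteq B$. Whenever we write $P(f)$ we assert that it exists.

**Lemma 4.6.** *If $R$ has home 0, then $R=\varphi(P(e_R))$. If $R$ has home $\beta\ge1$ and $R\not\subseteq C_\beta$, then $R\setminus C_\beta=\varphi(P(f)\setminus Z_\beta)$ for some unspanned $f\in Z_\beta$.*

**Proof:** Start with $D=D_R$. For each $\gamma$ of type 3 whose element $a_{i+2}$ lies in $D$, replace $D$ by $D\triangle Z_\gamma$. By (2), this does not change $\varphi(D\cap Z_\gamma)$. Now $D$ is a cycle of $M_0$ whose spanned elements all lie in $B$.

If the home is 0, then $e_R$ is the only element of $D$ outside $B$, and Lemma 4.4 gives $R=\varphi(D\setminus\{e_R\})$.

If the home is $\beta\ge1$, Lemma 4.4 gives $R\setminus C_\beta=\varphi(D\setminus Z_\beta)$, so $D$ is nonempty. Since $B$ is independent, $D$ has an element $f$ outside $B$. There is only one such element, and it is an unspanned element of $Z_\beta$. □

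For a row $R$, let $[R]=\{e\in B:R\cap Y_e\neq\emptyset\}$. Call $R$ *wide* if $|[R]|\ge2$. The next lemma lets us treat each group almost as a single column.

**Lemma 4.7.**

*(i) For every wide row $R$ there is an $f$ with $[R]=\{e\in P(f):Y_e\ne\emptyset\}$.*

*(ii) For every row $R$, the set $\bigcup_{e\in[R]}Y_e$ is covered by two rows.*

*(iii) One can choose a column $\rho(e)$ in each nonempty group $Y_e$ so that, for every wide row $R$, some row $R'$ satisfies $\{e:\rho(e)\in R'\}=[R]$.*

**Proof:** The groups are disjoint, so $\varphi(P)\cap Y=\bigcup_{e\in P}Y_e$ for every $P\subseteq B$. If $R$ has home 0, Lemma 4.6 thus gives (i) with $f=e_R$, and $R$ contains every group it meets.

Let $R$ be wide with home $\beta\ge1$. Then $R\not\subseteq C_\beta$, so Lemma 4.6 provides an unspanned $f\in Z_\beta$. Outside $C_\beta$, the row $R$ contains the groups of $P(f)\setminus Z_\beta$ and misses all other groups. Since $f$ is unspanned, $\beta$ has type 0 or 1. For type 0, this proves (i).

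For type 1 we have $Z_\beta=\{a,f,f'\}$, where $a$ is the spanned element. As $Z_\beta$ is a cycle of $M_0$,
$$P(f')=P(f)\triangle\{a\}.\tag{3}$$
So whether or not $R$ meets $Y_a$, one of $f,f'$ satisfies (i).

We have seen that a wide row contains every group it meets, except possibly the one in its home $C_\beta$. That group lies in a single row by Lemma 4.5. A row that is not wide meets at most one group. This proves (ii).

For (iii), suppose some wide row with home $\beta\ge1$ meets the group in $C_\beta$. Fix such a row $R_\beta$, and choose the representative of that group inside $R_\beta$. Choose all other representatives arbitrarily. If a wide row $R$ has home $\beta\ge 1$ and meets the group in $C_\beta$, then $\beta$ has type 1. By Lemma 4.6 and (3), $R$ and $R_\beta$ agree outside $C_\beta$, so we may take $R'=R_\beta$. Every other wide row contains all groups it meets, and we take $R'=R$. □

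### 4.2 Proof of Lemma 4.2

We have already established (a). For (b), recall that every row meeting $V_\beta$ has home $\beta$. By Lemma 4.6, these rows have at most three different nonempty intersections with $V\setminus C_\beta$, so three of them cover everything that they meet outside $C_\beta$. One more row covers $Y\cap C_\beta$, by Lemma 4.5. Hence (b) holds for every subset of $Y$.

It remains to split $Y$ into at most two sets with tree models. Doing this for $Y^1,Y^2,Y^3$ gives $X^1,\dots,X^6$. There are three cases.

**$M_0$ has rank at most 5:** There are at most five groups, since $B$ is independent. Divide them into two families of at most three groups each. The union of each family is covered by three rows, so it has breadth at most 6 by Proposition 2.2. A one-vertex tree is a model for it.

**$M_0$ is cographic:** Let $G$ be a connected graph whose minimal edge cuts are the circuits of $M_0$. Since $B$ is independent, $G-B$ has a spanning tree $T$. For $u\in Y_e$, let $T_u$ be the path in $T$ between the ends of $e$.

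A cut $P(f)\cup\{f\}$ must contain an edge of $T$, and this edge can only be $f$. The cut is therefore the fundamental cut of $f$. By Lemma 4.7(i), every wide row $R$ has an edge $f_R$ of $T$ such that $R$ meets exactly those nonempty groups whose paths use $f_R$. This gives (M1) for wide rows. It is immediate for the other rows, which meet at most one group.

For (M2), fix a vertex $p$, let $Y(p)=\{v\in Y:p\in T_v\}$, and let $u\in Y(p)$. We claim that the columns of $Y(p)$ sharing a row with $u$ are covered by four rows. If $u$ lies in no wide row, they all belong to the group of $u$, and one row suffices.

Otherwise, view $T_u$ as at most two paths starting at $p$. For each of these paths, consider the wide rows $R\ni u$ whose edge $f_R$ lies on it. If there are any, select one, $R^*$, for which this edge is closest to $p$. Every selected row meets the group of $u$.

Suppose that $v\in Y(p)$ lies in another group and shares a row $R$ with $u$. Then $R$ is wide, and $f_R$ lies on one of the two paths. The path $T_v$ contains both $p$ and $f_R$, so it contains the edge $f_{R^*}$ of the row selected on that side. Hence $R^*$ meets the group of $v$. Applying Lemma 4.7(ii) to the at most two selected rows proves the claim.

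By Proposition 2.2, a star in $Y(p)$ with center $u$ has at most 8 leaves. This proves (M2).

**$M_0$ is graphic:** Now $B$ is a forest in a graph representing $M_0$, and each $P(f)$ is a path in this forest. Contract the edges of $B$ whose groups are empty, and identify one vertex from each component. This gives a tree $T$, which we root arbitrarily. By Lemma 4.7(i), every nonempty set $[R]$ is the edge set of a path in $T$.

**Sub-Claim.** *The edges of $T$ can be oriented so that every path $[R]$ is a directed path.*

**Proof:** For a vertex $p$, form a graph $H_p$ whose vertices are the edges of $T$ at $p$. Two of them are adjacent if they belong to a common set $[R]$. Suppose $H_p$ has an odd cycle $e_1,\dots,e_t$. A path has at most two edges at $p$. So for each $j$, taken modulo $t$, Lemma 4.7(iii) gives a row that contains $\rho(e_j)$ and $\rho(e_{j+1})$ and no other column among $\rho(e_1),\dots,\rho(e_t)$. These rows and columns form the incidence matrix of an odd cycle. Its determinant is $\pm2$, a contradiction. Thus every $H_p$ is bipartite.

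Process the vertices from the root downwards. At $p$, orient one side of the bipartition of $H_p$ into $p$ and the other side out of $p$. Only the edge to the parent of $p$ has been oriented before, so the sides can be assigned consistently with it. At every inner vertex of a path $[R]$, one of its edges now enters and the other leaves. □

Let $Y^\uparrow$ be the union of the groups whose edges point towards the root, and let $Y^\downarrow=Y\setminus Y^\uparrow$. Call a path *vertical* if it joins a vertex to one of its ancestors. In a directed path, the edges pointing towards the root form a vertical path, and so do the remaining edges. We construct a model of $Y^\uparrow$ on $T$; the construction for $Y^\downarrow$ is the same.

For a row $R$ meeting $Y^\uparrow$, let $\pi(R)$ be the vertical path formed by the edges of $[R]$ that point towards the root. For $u\in Y_e\subseteq Y^\uparrow$, consider all rows $R$ with $e\in\pi(R)$. Let $T_u$ be the union, over these rows, of the subpaths of $\pi(R)$ from the lower end of $e$ to the bottom of $\pi(R)$. This is a subtree containing the lower end of $e$. The bottom vertex of $\pi(R)$ witnesses (M1) for $R$.

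For (M2), fix a vertex $p$. The edges whose groups have subtrees containing $p$ all lie on the path from $p$ to the root. If there are any, let $e$ be the highest. By construction, some path $\pi(R)$ contains both $e$ and $p$, so it contains all these edges. Their groups are covered by two rows by Lemma 4.7(ii), and their union has breadth at most 4 by Proposition 2.2.

This completes the three cases. Apart from Theorem 4.3, the construction needs only Gaussian elimination over $GF(2)$, a graph representing $M_0$ in the last two cases, and elementary operations on trees. All of these are available in polynomial time. □

## 5 Beyond Total Unimodularity

**Proof of Corollary 1.5:** For (1), apply Theorem 1.4 with $q=1$ and $\kappa=k$. If $k$ is not known we may try all $k\le n$, since the feasibility argument in Section 3.2 does not use breadth. Suppose the rows are intervals. A star of size 3 would have two leaves on the same side of its center, and the row of the farther leaf would contain the nearer one. So $V$ has breadth at most 2.

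For (2), take the common refinement of the $r$ partitions given by Theorem 1.3. It has $O(\log^rn)$ parts. A star within a part uses at most 8 rows from each of the $r$ matrices, so each part has breadth at most $8r$. Apply (1) to each part and return the best solution.

For (3), consider the requests through a vertex $p$, and let $u$ be one of them. The edges of $u$ form at most two paths starting at $p$. Along each path the corresponding rows, restricted to the requests through $p$, are nested. Hence the requests through $p$ have breadth at most 2, and so does every row. Theorem 1.4 now gives the $O(1)$ bound. In general, the input tree and the request paths form a tree model of $V$. Apply Lemma 4.1 with mass $1/N$ on every vertex, or with mass $1/n$ on one end of every request. This gives at most $1+\log\min\{n,N\}$ sets of breadth at most 8, and Theorem 1.4 applies again. □

### 5.1 Proof of Theorem 1.2

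Let $G$ be a graph on $\{1,\dots,n\}$. Define a matrix $A_G$ whose columns are the vertices of $G$. For each edge $uv$ with $u<v$, it has the row
$$R_{uv}=\{1,\dots,u\}\cup\{v\}.$$

A matrix is *totally balanced* if no submatrix is the incidence matrix of a cycle of length at least 3. If $j$ were the smallest column of such a submatrix, one of its rows would contain two larger columns but not $j$. The matrix $A_G$ has no such row, so it is totally balanced.

**Lemma 5.1.** *The unit-demand gap of $A_G$ is at most 2.*

**Proof:** Let $x\in[0,1]^n$ satisfy $A_Gx\le b$, with $b$ integral. Put $\sigma_j=x_1+\dots+x_j$ and choose $\theta$ uniformly in $[0,1)$. Let $J$ be the set of $j$ for which $(\sigma_{j-1},\sigma_j]$ meets $\theta+\mathbb Z$. Then $\Pr[j\in J]=x_j$, so it suffices to split each nonempty $J$ into two feasible sets. We use $\{j^*\}$ and $J\setminus\{j^*\}$, where $j^*=\min J$.

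A row of capacity 0 does not meet $J$, because $x$ vanishes on it. In particular $\{j^*\}$ is feasible. Consider a row $R_{uv}$ of capacity $c\ge1$. We have $|J\cap\{1,\dots,u\}|\le\lceil\sigma_u\rceil\le c$. If this intersection is nonempty it contains $j^*$, so $J\setminus\{j^*\}$ has at most $(c-1)+1$ columns in the row. If it is empty, $J$ has at most one column in the row. □

Now give column $j$ weight 1 and demand $2^j$, and give $R_{uv}$ capacity $2^u+2^v-1$. A set containing both $u$ and $v$ violates this row. A set omitting $u$ puts load at most $2^v+2^u-2$ on it, and a set omitting $v$ puts load at most $2^{u+1}-2<2^v$ on it. The feasible sets are therefore exactly the independent sets of $G$. All numbers have $O(n)$ bits, and maximum independent set is NP-hard to approximate within $n^{1-\varepsilon}$ for every fixed $\varepsilon>0$ [21]. This proves Theorem 1.2. □

## 6 Conclusions

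Three questions remain.

- What is the best approximation ratio for CPIPs over TU matrices? We have not proved that $O(\log n)$ is optimal, either for the problem or for **Exclusion-LP**. Proposition 2.3 shows only that a partition into sets of constant breadth cannot have fewer parts.

- Theorems 1.1 and 1.2 treat unit-demand gaps 1 and 2. Is there a polylogarithmic approximation whenever the unit-demand gap is at most a fixed constant smaller than 2?

- Does Theorem 1.3 extend to 0-1 matrices whose subdeterminants are bounded by a constant, possibly with polylogarithmically many parts? By Corollary 1.5(1), an algorithmic version would give a polylogarithmic approximation for their CPIPs.
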